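# Robust Fair Influence Maximization under Seed Quotas: The Exact Ratio 1 − 1/e with poly(l, log k) Extra Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Fair Influence Maximization (RFIM) asks for $k$ seeds that perform well under each of $l$ community partitions. Known algorithms pay for this robustness in one of two ways. They either multiply the budget by about $\ln l$, or give up an $\varepsilon$ in the approximation ratio at a price polynomial in $1/\varepsilon$. We show that both can be avoided. We consider arbitrary monotone submodular objectives, given by value oracles together with their normalizing constants. The seeds obey a cardinality constraint, per-community quotas or, more generally, a transversal matroid. Our randomized polynomial-time algorithm returns a feasible seed set and $O(l^3\log^6(2kl))$ extra seeds. With high probability, their union achieves a full $1-1/e$ fraction of the optimum, even when the optimum may be a lottery over feasible sets. For fixed $l$, the overhead is polylogarithmic in $k$, whereas existing rounding guarantees lead to a power of $k$. Unless P = NP, the ratio is optimal and $\Omega(l)$ extra seeds are necessary. For fixed $l$, we also attain $1-1/e$ against the best feasible set with no extra seeds, in quasi-polynomial time. The proof combines a lossless smoothing of the objectives with a random walk that holds all of them nearly constant.

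**Additional Key Words and Phrases:** Fair Influence Maximization, Robust Optimization, Submodular Functions, Randomized Rounding

## 1 Introduction

A health campaign on a social network can recruit only a few people, often with a fixed number of places for each district or clinic. Choosing them is an instance of Influence Maximization (IM) [15]. Fair IM scores the choice by how well it serves the communities of a given partition [21, 23]. A network usually has several plausible partitions, so Gao and Ito [12] introduced **Robust Fair Influence Maximization (RFIM)**. Each of $l$ partitions defines a monotone submodular objective, and the goal is to maximize the smallest normalized objective.

With one partition, the best ratio achievable in polynomial time is $1-1/e$ [7, 11, 20]. With many partitions, no positive ratio is achievable without extra seeds, unless P = NP [12, 14, 17]. We study the question that lies between these facts: *how many extra seeds restore the guarantee available for one partition?*

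The Saturate framework [12, 14, 17] uses more than $k\ln l$ seeds. Methods based on randomized rounding [4, 8, 22, 24] have an additive cost, but they reach only $1-1/e-\varepsilon$ and set aside about $l/\varepsilon^2$ seeds or more. Offsetting this loss takes about $\varepsilon k$ further seeds. The best balance leaves an overhead of about $k^{2/3}$, even for two partitions.

The cause is sampling noise. Random rounding moves an objective by the value of about $\sqrt{k}$ seeds. For one objective we can wait for a lucky outcome, but two objectives may move in opposite directions. Some overhead is also unavoidable.

*Example 1.1.* Let $k=1$, and let the $q$-th objective be $1$ if node $o_q$ is selected and $0$ otherwise. The uniform lottery on $o_1,\dots,o_l$ gives every objective the expected value $1/l$. Any set of fewer than $l$ nodes gives some objective the value $0$. Competing with lotteries therefore requires $l-1$ extra seeds.

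We cancel the noise by rounding along a random walk orthogonal to the gradients of all objectives. Such a walk still incurs a second-order error, which is large where an objective has a sharp threshold. Two ideas control this error.

First, we keep part of the initial fractional solution in reserve and average over how much of the reserve is used. This smooths the objectives at no cost in the ratio, but only in the direction of the initial solution.

Second, we show that the walk raises the probability of any outcome by a factor of at most $\exp(l\cdot\mathrm{polylog}(kl))$ over independent rounding. The nodes being exchanged consequently still behave like fresh samples from the initial solution, and smoothing in that one direction suffices.

Our contributions are as follows:

1. We obtain the ratio $1-1/e$ against the best lottery, in randomized polynomial time, with $O(l^3\log^6(2kl))$ extra seeds (Theorem 4.1).
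2. We obtain the same ratio against the best feasible set with no extra seeds, in time $(nk)^{O(l^3\log^6(2kl))}$ on $n$ nodes (Corollary 4.2).
3. We give a rounding walk that comes with a pointwise bound on its output distribution (Lemma 4.4). This bound transfers concentration inequalities from independent rounding to the walk.

*Remark 1 (Scope).* The constraint must be a transversal matroid, which includes cardinality constraints and quotas; we do not treat general matroids. The extra seeds need not respect the quotas. The objectives are accessed through value oracles, and Corollary 4.3 replaces these by sampling for the objectives of [12]. As in [12], the normalizing constants are inputs. Replacing them by greedy estimates costs another factor of $1-1/e$ [14]. Our bound is asymptotic and concerns the regime in which $l$ is small relative to $k$.

**Organization:** Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 presents the algorithm and its guarantees. Section 5 lists open questions. All proofs are in the appendix.

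## 2 Related Work

### 2.1 Fair and Robust Influence Maximization

Influence spread is submodular in the standard diffusion models [15] and in all submodular threshold models [19]. Tsang et al. [23] and Rahmattalabi et al. [21] introduced group-level and welfare-based objectives. Becker et al. [6] studied fairness through lotteries.

He and Kempe [14] and Gao and Ito [12] applied Saturate [17] to the worst-case ratio. Anari et al. [3] treated matroids by taking a union of $O(\log(l/\varepsilon))$ feasible sets. When the normalizers are given, these methods reach ratio $1-\varepsilon$ with a multiplicative overhead. They thus address a different point of the trade-off from ours.

### 2.2 Multi-Objective Submodular Maximization

The closest results concern additive overhead or none.

- Chekuri, Vondrák and Zenklusen [8] obtained $1-1/e-\varepsilon$ for fixed $l$ under any matroid. The exponent of their running time is polynomial in $1/\varepsilon$.
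- Udwani [24] approached $1-1/e$ under a cardinality constraint when $l=o(k/\log^3k)$.
- Spaeh and Miyauchi [22] obtained $1-1/e-\varepsilon$ under a cardinality constraint when $k=\Omega(l\log l/\varepsilon^3)$.
- Bajpai, Chekuri and Kulkarni [4, Lemma 3.1] round a fractional solution with relative loss $\varepsilon$ and $O(l\varepsilon^{-2}\log(l/\varepsilon)\log(1/\varepsilon))$ extra elements.

### 2.3 Techniques

Several of our ingredients are known. Selecting the elements of large marginal value first goes back to [8, 24], and we borrow the word *sentinel* from [13]. The linear bound (2) is from [20], and the differential inequality (5) adapts the analysis of [7]. Our cutting step is the relaxation method [1]. Merging two tokens is a pipage-type move [7, 8].

Walks orthogonal to linear constraints appear in [5, 18]. Our choice of step sizes follows stochastic localization [9], which Klartag [16] steered so as to keep a nonlinear map constant. To our knowledge, the lossless smoothing and the curvature bound of Lemma 4.5 are new.

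## 3 Problem Definition

### 3.1 Preliminaries

Let $V$ be a set of $n$ nodes, and write $f(o\mid R)=f(R\cup\{o\})-f(R)$. A set function $f$ is monotone and submodular if $f(o\mid R)$ is nonnegative and nonincreasing in $R$.

Each partition $P_q$, $q\in[l]$, has a monotone submodular objective $\sigma_q$ with $\sigma_q(\emptyset)=0$. Let $x_C(S)$ be the expected number of nodes of community $C$ influenced by $S$. The two objectives used in [12] are

$$\sum_{C\in P_q}\alpha_{q,C}\,x_C(S)\quad\text{(linear)},\qquad \sum_{C\in P_q}|C|^{1-\alpha_{q,C}}\,x_C(S)^{\alpha_{q,C}}\quad\text{(welfare-based)},$$

where $\alpha_{q,C}\in(0,1)$. Except in Corollary 4.3, we assume no particular form. Running time counts value queries, arithmetic operations and random draws.

### 3.2 Robust Fair Influence Maximization under Quotas

There are $k$ *slots*, and slot $j$ has a nonempty *menu* $E_j\subseteq V$. A set is *feasible* if it equals $\{a_1,\dots,a_k\}$ with $a_j\in E_j$, where repetitions are allowed. Taking $E_j=V$ gives the cardinality constraint. Using a community $C$ as the menu of $k_C$ slots imposes the quota $k_C$ on it. General menus give transversal matroids.

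Given normalizers $b_q>0$, define

$$\rho(S)=\min_{q\in[l]}\frac{\sigma_q(S)}{b_q},\qquad \rho^\circ=\max_{S\text{ feasible}}\rho(S),\qquad \rho^{\rm lot}=\max_{\mu}\min_{q\in[l]}\frac{\mathbb E_{S\sim\mu}\,\sigma_q(S)}{b_q},$$

where $\mu$ ranges over distributions on feasible sets. Clearly $\rho^{\rm lot}\ge\rho^\circ$. In RFIM, $b_q$ is the maximum of $\sigma_q$ over feasible sets. We put $\lambda=\log_2(2kl)$.

### 3.3 Hardness

The following limits are direct consequences of known results.

**Theorem 3.1.** *Assume P ≠ NP, and consider a cardinality constraint.*

*(i) For fixed $\varepsilon\in(0,1/e)$, no polynomial-time algorithm guarantees $\rho(S)\ge(1-1/e+\varepsilon)\rho^\circ$ with $|S|\le(1+\varepsilon)k$, even for $l=1$.*

*(ii) For some constant $c_0>0$, no polynomial-time algorithm guarantees a positive ratio with $|S|\le k+c_0l$.*

*The same holds for randomized algorithms if NP ⊄ BPP.*

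## 4 Method

We first present the outer algorithm and the main results, and then its rounding subroutine. The parameters are

$$K=\lceil\log_2 2k\rceil,\quad M=kl,\quad N=kMK,\quad L=\lceil\log_{4/3}(2^KMK)\rceil,\quad T=\lceil4\ln 2N\rceil,$$

$$\Gamma=64+2\ln(lN)+6lTKL,\qquad B=KL\left(\tfrac12lT\Gamma+l+2\right)+K+1,\qquad \Lambda=\lceil4eB\rceil .$$

Thus $K,L,T=O(\lambda)$, $\Gamma=O(l\lambda^3)$ and $\Lambda=O(l^2\lambda^6)$.

### 4.1 The Round-or-Cut Algorithm

Fix a guess $c$ for the optimum, and put $f_q=\sigma_q/(cb_q)$. We call $Z$ a *sentinel set* if, for every $q$ and every node $o$ on a menu,

$$f_q(Z)\ge\frac1k\qquad\text{and}\qquad f_q(o\mid Z)\le g_q:=\frac{f_q(Z)}{\Lambda}.\tag{1}$$

The sentinels will be the extra seeds. Let $h_q(R)=f_q(Z\cup R)$. By (1), adding, removing or replacing one menu node changes $h_q$ by at most $g_q$.

A *fractional solution* $v=(v_1,\dots,v_k)$ gives each slot $j$ a probability distribution $v_j$ on $E_j$. For a set $R$, define the affine function

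$$W_{q,R}(v)=h_q(R)+\sum_{j=1}^k\sum_{o\in E_j}v_j(o)\,h_q(o\mid R).\tag{2}$$

Suppose that a lottery satisfies $\mathbb E f_q(O)\ge1$ for all $q$, and let $v^\circ$ be its slot marginals. Submodularity and monotonicity give

$$W_{q,R}(v^\circ)\ge\mathbb E\,h_q(R\cup O)\ge1\quad\text{for all }q\text{ and }R.\tag{3}$$

Algorithm 1 repeatedly tries to round its current $v$. When this fails, it looks for an inequality (3) that $v$ violates.

> **Algorithm 1** Round-or-Cut$(f_1,\dots,f_l,Z)$
>
> 1. Discard every $q$ with $f_q(Z)\ge1$. If none remains, return any feasible set.
> 2. Choose any fractional solution $v$, and set $\gamma=1/(24k)$.
> 3. Repeat at most $96k(1152k^4n+1)$ times:
>    - $(A,\nu)\leftarrow$ Token-Rounding$(v)$ (Algorithm 2).
>    - If $h_q(A)\ge1-1/e+1/(8k)$ for all remaining $q$, return $A$.
>    - Draw $R\sim\nu$. If $W_{q,R}(v)<1-\gamma$ for some remaining $q$, replace $v$ by the Euclidean projection of $v+\frac{\gamma}{kn}\nabla W_{q,R}$ onto the set of fractional solutions.

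**Theorem 4.1.** *Suppose that we are given value oracles for the monotone submodular objectives $\sigma_q$, the normalizers $b_q$, the menus $E_j$, and $\delta\in(0,1)$. A randomized algorithm running in time $\mathrm{poly}(n,k,l,\log(1/\delta))$ returns a feasible set $A$ and a set $Z$ with $|Z|=O(l^3\lambda^6)$ such that, with probability at least $1-\delta$,*

$$\rho(A\cup Z)\ge\Big(1-\frac1e+\frac1{16k}\Big)\rho^{\rm lot}.$$

The proof relies on Theorem 4.6 below. Guessing the sentinels inside an optimal set removes the overhead.

**Corollary 4.2.** *With the same input, a feasible set $A$ with $\rho(A)\ge(1-1/e)\rho^\circ$ can be found with probability at least $1-\delta$ in time $(nk)^{O(l^3\lambda^6)}\log(2/\delta)$.*

The surplus $1/(16k)$ in Theorem 4.1 absorbs the error of estimating influence.

**Corollary 4.3.** *Consider the Independent Cascade model with linear objectives, or with welfare-based objectives whose exponents are at least a fixed $\alpha_0>0$. Suppose that every node is on some menu and that the optima $b_q$ are given. Then Theorem 4.1 holds with ratio $1-1/e$ without value oracles.*

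### 4.2 The Rounding Subroutine

#### 4.2.1 Tokens and the Smoothed Objective

Let $\tau_r=2^{-r}$ and $t_r=1-\tau_r$ for $0\le r\le K$, and let $t_{K+1}=1$. The *window* of stage $r$ is $J_r=[t_r,t_{r+1}]$. Its length is at least $\tau_r/2$.

A *configuration* $\mathcal C$ of stage $r$ gives each slot $j$ a list of *tokens* of total mass $t_r$. Each token has a label in $E_j$. For $t\in J_r$, the random set $X=X(\mathcal C,t)$ is formed by letting each slot $j$ independently draw

- the label of one of its tokens, with probability equal to the mass of that token;
- a fresh sample from $v_j$, with probability $t-t_r$;
- nothing, with probability $1-t$.

We write $X_{-j}$ and $X_{-jj'}$ for the sets formed without the indicated slots. Define

$$\chi_q(\mathcal C,t)=e^{t-1}\big(1-\mathbb E\,h_q(X)\big),\qquad \bar\chi_q(\mathcal C)=\frac1{|J_r|}\int_{J_r}\chi_q(\mathcal C,t)\,dt.\tag{4}$$

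We have $\partial_t\,\mathbb E h_q(X)=\sum_{j,o}v_j(o)\,\mathbb E h_q(o\mid X_{-j})$ and $X_{-j}\subseteq X$. Therefore

$$\partial_t\chi_q(\mathcal C,t)\le e^{t-1}\big(1-\mathbb E\,W_{q,X}(v)\big).\tag{5}$$

If $v$ satisfies (3), then $\chi_q$ is nonincreasing in $t$. Passing from the start of a window to its average, and later from the average to its end, then loses nothing. We do all rounding on the averages.

#### 4.2.2 The Procedure

A *contest* between two tokens of one slot has a *stake* $w$, equal to the smaller of their masses. Each token puts mass $w$ into a *pot*. At value $x\in[-1,1]$, the first token owns $w(1+x)$ of the pot and the second owns $w(1-x)$.

For a list of disjoint contests, $\mathcal C(x)$ denotes the configuration at the vector of values $x$. We pad the list with dummy contests so that $x\in[-1,1]^N$. Note that $\mathcal C(0)=\mathcal C$.

> **Algorithm 2** Token-Rounding$(v)$
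>
> 1. Let $\mathcal C_0^-=\mathcal C_0^+$ be the empty configuration.
> 2. For $r=1,\dots,K$:
>    - *Release.* Give each slot $j$ another $M$ tokens of mass $\tau_r/M$, with independent labels drawn from $v_j$. Call the result $\mathcal C_r^-$.
>    - Perform $L$ *rounds*. In each round, pair the tokens of every slot in order of release, leaving at most one unpaired. Put $\Psi_q(x)=\bar\chi_q(\mathcal C(x))/g_q$, where $\mathcal C$ is the current configuration. Obtain $\omega\in\{\pm1\}^N$ from Algorithm 3, move to $\mathcal C(\omega)$, and delete the tokens of mass $0$.
>    - Call the result $\mathcal C_r^+$.
> 3. Let $A$ consist of the label of a heaviest token of each slot.
> 4. Let $\nu$ be the law of the following random set. Draw $t\in[0,1]$ with density $e^{t-1}/(1-1/e)$, and let $J_r$ contain $t$. With probability $\theta(t)=(t-t_r)/|J_r|$ take $X(\mathcal C_r^+,t)$, and otherwise take $X(\mathcal C_r^-,t)$.
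> 5. Return $(A,\nu)$.

Each $\Psi_q$ is affine in the contests of any one slot, and hence multilinear. By (1), $|\partial_i\Psi_q|\le1$ on the cube. Each partial derivative is the mean of a random variable in $[-1,1]$ that can be sampled with two value queries.

#### 4.2.3 The Pinned Walk

Let $D(x)=\mathrm{diag}(1-x_i^2)$. We write $\|\cdot\|$ for the Euclidean norm and for the operator norm, and $\mathbf e_i$ for the $i$-th unit vector.

> **Algorithm 3** Pinned-Walk$(\Psi_1,\dots,\Psi_l)$
>
> 1. Set $\eta=1/(8lTN^3)$, $s_*=TN/\eta^2$ and $x^0=0$.
> 2. For $s=0,\dots,s_*-1$:
>    - Compute by sampling vectors $y_q$ with $\mathbb E\|y_q-\nabla\Psi_q(x^s)\|\le\eta^2$.
>    - Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the vectors $D(x^s)y_q$.
>    - Draw $i\in[N]$ and $\xi\in\{\pm1\}$ uniformly, and set $x^{s+1}=x^s+\eta\xi D(x^s)\Pi\mathbf e_i$.
> 3. Return $\omega\in\{\pm1\}^N$ with independent coordinates and mean $x^{s_*}$.

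**Lemma 4.4.** *Let at most $l$ multilinear functions $\Psi_q$ satisfy $|\partial_i\Psi_q|\le1$ on $[-1,1]^N$. Then the walk stays in the cube, $\mathbb E\omega=0$, and the following hold.*

*(a) For every multilinear $\Phi$ that is nonnegative on the cube and every $s\le s_*$, we have $\mathbb E\Phi(x^s)\le e^{3lT}\Phi(0)$. In particular, each value of $\omega$ has probability at most $e^{3lT}2^{-N}$.*

*(b) With $\kappa(x)=\max_q\|D(x)\nabla^2\Psi_q(x)D(x)\|$,*

$$\mathbb E\max_q|\Psi_q(\omega)-\Psi_q(0)|\le l+2+\frac{lT}{2}\cdot\frac1{s_*}\sum_{s<s_*}\mathbb E\,\kappa(x^s).$$

#### 4.2.4 Bounding the Curvature

The main step is to show that $\kappa$ is small at the points that the algorithm actually visits.

**Lemma 4.5.** *For every round of Algorithm 2 and every step $s$ of its walk, $\mathbb E\,\kappa(x^s)\le\Gamma$. The expectation is over the whole execution of Algorithm 2.*

#### 4.2.5 Theoretical Results of Token-Rounding

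**Theorem 4.6.** *Let $Z$ be a sentinel set and let $v$ be any fractional solution. With probability at least $1/2$, the output of Algorithm 2 satisfies, for all $q$ simultaneously,*

$$h_q(A)\ge\Big(1-\frac1e\Big)\,\mathbb E_{R\sim\nu}W_{q,R}(v)+\frac{f_q(Z)}{2e}.$$

### 4.3 Complexity

The sentinels are found with $O(l\Lambda n)$ queries. There are $O(k\lambda)$ guesses, and each run of Algorithm 1 has $O(k^5n)$ iterations. An iteration performs $KLs_*$ walk steps. Each step needs $N/\eta^4$ samples per partial derivative and one projection in dimension $N$. All these quantities are polynomial in $n$, $k$ and $l$. We have not tried to reduce the degree.

## 5 Conclusion and Future Work

Under quotas and with given normalizers, robustness to $l$ partitions costs $\mathrm{poly}(l,\log k)$ seeds and nothing in the approximation ratio. Three questions remain open.

1. Can the overhead be reduced to $O(l)$, matching Theorem 3.1?
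2. Does Theorem 4.1 hold for every matroid? Lemma 4.5 uses a pairing of tokens that ignores their labels, and general matroids do not offer one.
3. Can the rounding be combined with reverse influence sampling to give a practical algorithm?

## A Proofs

### A.1 Proof of Lemma 4.4

Consider a step from $x$. Write $D=D(x)$, $p=\Pi\mathbf e_i$ and $d=\eta\xi Dp$. Given $\Pi$, we have

$$\|p\|\le1,\qquad \mathbb E\,pp^{\top}=\Pi/N,\qquad \mathrm{tr}(I-\Pi)\le l.$$

Since $|d_m|\le2\eta(1-|x_m|)$ for every coordinate $m$, the walk stays in the open cube. It is a martingale, so $\mathbb E\omega=0$.

**(a)** Let $\zeta\in\{\pm1\}^N$ have independent coordinates and mean $x$, and put $\beta=\zeta-x$. We have $\zeta_m(1-x_m^2)/(1+\zeta_mx_m)=\beta_m$. Multilinearity therefore gives

$$\Phi(x+d)=\mathbb E_\zeta\Big[\Phi(\zeta)\prod_m(1+\eta\xi\beta_mp_m)\Big].$$

Fix $\zeta$ and average the product over $\xi$ and $i$. The terms of odd degree vanish. The term of degree two has mean

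$$\frac{\eta^2}{2N}\Big(\beta^{\top}\Pi\beta-\sum_m\Pi_{mm}\beta_m^2\Big)\le\frac{\eta^2}{2N}\sum_m(1-\Pi_{mm})\beta_m^2\le\frac{2l\eta^2}{N}.$$

Let $u=\eta\sum_m|\beta_mp_m|\le2\eta\sqrt N\le1$. The remaining terms total at most

$$\cosh u-1-u^2/2\le u^4\le16\eta^4N^2\le\eta^2/N.$$

As $\Phi(\zeta)\ge0$, we obtain $\mathbb E\Phi(x+d)\le(1+3l\eta^2/N)\Phi(x)$. Iterating at most $TN/\eta^2$ times proves the first claim. For the second, take $\Phi(x)=\prod_m(1+\omega'_mx_m)/2$ for a fixed sign vector $\omega'$.

**(b)** All mixed partial derivatives of $\Psi_q$ lie in $[-1,1]$, because differentiating a multilinear function takes half a difference of two of its values. Also $\|d\|_1\le\eta\sqrt N$. Taylor's formula writes $\Psi_q(x+d)-\Psi_q(x)$ as a sum of three terms.

- The linear term has absolute value at most $\eta\|\nabla\Psi_q(x)-y_q\|$, since $\Pi Dy_q=0$. This has mean at most $\eta^3$.
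- The remainder has absolute value at most $\eta^3N^{3/2}$.
- The quadratic term has absolute value at most $\eta^2N$. Its conditional mean is $\frac{\eta^2}{2N}\mathrm{tr}(\Pi Q)$, where $Q=D\nabla^2\Psi_q(x)D$. The diagonal of $Q$ is zero, so $|\mathrm{tr}(\Pi Q)|=|\mathrm{tr}((I-\Pi)Q)|\le l\kappa(x)$.

The centered quadratic terms are martingale differences, so their sum has standard deviation at most $\sqrt{s_*}\,\eta^2N$. Summing over the steps gives

$$|\Psi_q(x^{s_*})-\Psi_q(0)|\le\frac{lT}{2s_*}\sum_{s<s_*}\kappa(x^s)+\mathrm{err}_q,\qquad \mathbb E\,\mathrm{err}_q\le3\eta TN^3\le\frac1l,$$

where $\mathrm{err}_q\ge0$. Hence $\mathbb E\max_q\mathrm{err}_q\le1$.

It remains to bound the effect of line 3. Let $\varphi(z)=\sqrt{1-z^2}$, so that $\varphi''=-\varphi^{-3}$. Along one step, $\varphi(x_m)$ grows by a factor of at most $1+2\eta$, and $(1+2\eta)^3\le2$. Since $\mathbb E d_m^2=\eta^2\varphi(x_m)^4\Pi_{mm}/N$, we get

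$$\mathbb E\,\varphi(x_m+d_m)\le\varphi(x_m)-\frac{\eta^2}{4N}\Pi_{mm}\varphi(x_m).$$

Put $U_s=\sum_m\varphi(x_m^s)$. Then $\sum_m\Pi_{mm}\varphi(x^s_m)\ge U_s-l$, and so

$$\mathbb E(U_{s+1}-l)\le\Big(1-\frac{\eta^2}{4N}\Big)\mathbb E(U_s-l).$$

Thus $\mathbb EU_{s_*}\le l+Ne^{-T/4}\le l+1$. Line 3 changes every $\Psi_q$ by at most $\|\omega-x^{s_*}\|_1$, whose conditional mean is $\sum_m\varphi(x^{s_*}_m)^2\le U_{s_*}$. This proves (b). ∎

### A.2 The Ideal Process

The *ideal process* is Algorithm 2 with every $\omega$ replaced by independent uniform signs. In this process the slots are independent. The masses are also independent of the labels, because the pairing ignores labels.

**Lemma A.1.**

*(i) In both processes, a given slot has more than one token at the end of a given stage with probability at most $\tau_K$.*

*(ii) In any round of stage $r$ of the ideal process, the pots of a slot have expected total mass at most $4\tau_r$.*

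*Proof.* (i) In both processes, each sign is uniform given the earlier rounds. A contest therefore deletes a token with probability at least $1/2$. A slot with $m$ tokens has at least $(m-1)/2$ contests, so each round multiplies the expectation of $m-1$ by at most $3/4$. Since $m\le MK$ at the start of a stage, the claim follows from the choice of $L$.

(ii) For $r=1$, the total mass is only $\tau_1$. For $r\ge2$, mark a heaviest token at the end of stage $r-1$. By (i), the unmarked tokens have expected total mass at most $\tau_K+\tau_r\le2\tau_r$ after the release. This mass is a martingale over the rounds. Every contest involves an unmarked token, and its pot is at most twice the mass of that token. ∎

### A.3 Proof of Lemma 4.5

Fix a round of stage $r$. Write $\mathbf E_x$ for the expectation over a uniform $t\in J_r$ and the draws that form $X(\mathcal C(x),t)$, with $\mathcal C$ held fixed. The symbol $\mathbb E$ refers to the randomness of the algorithm. For menu nodes $z$ and $o$, let

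$$\Delta_q(z,o\mid R)=\frac{h_q(z\mid R)-h_q(z\mid R\cup\{o\})}{g_q}\in[0,1].$$

When a slot draws a token, we record whether the draw falls in that token's share of a pot. If the draw of slot $j'$ does, its *rival* $\beta_{j'}$ is the label of the other token in that contest. Otherwise the slot has no rival, and terms involving $\beta_{j'}$ are zero.

Let $u$ be any token released so far, with slot $j$ and label $z$. Define

$$Y_{q,u}=\sum_{j'\ne j}\Delta_q(z,\beta_{j'}\mid X_{-jj'}),\qquad I_{q,u}=\sum_{j'\ne j}\sum_{o}v_{j'}(o)\,\Delta_q(z,o\mid X_{-jj'}).$$

The first quantity measures the overlap of $z$ with the rivals, and the second its overlap with fresh samples.

**Step 1: the rivals control the curvature.** Let contest $i$ lie in slot $j$, with labels $a,b$ and stake $w\le1/2$. Let contest $i'$ lie in slot $j'$, with labels $a',b'$ and stake $w'$. If $j=j'$, then $\partial_i\partial_{i'}\Psi_q=0$. Otherwise, expanding the mixed difference and using $e^{t-1}\le1$ gives

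$$|\partial_i\partial_{i'}\Psi_q(x)|\le ww'\sum_{z\in(a,b)}\mathbf E_x\big[\Delta_q(z,a'\mid X_{-jj'})+\Delta_q(z,b'\mid X_{-jj'})\big].$$

Contest $i'$ makes $b'$ the rival of slot $j'$ with probability $w'(1+x_{i'})$. It makes $a'$ the rival with probability $w'(1-x_{i'})$. These events are independent of $t$ and $X_{-jj'}$, and both probabilities are at least $w'(1-x_{i'}^2)/2$.

Now sum over $i'$. The absolute row sum of $D\nabla^2\Psi_qD$ in row $i$ is at most $\mathbf E_xY_{q,u}+\mathbf E_xY_{q,u'}$, where $u,u'$ are the tokens of contest $i$. The norm of a symmetric matrix is at most its largest absolute row sum, so

$$\kappa(x)\le2\max_{q,u}\mathbf E_xY_{q,u}.\tag{6}$$

**Step 2: the window controls the fresh samples.** For fixed $t$, the mean of $I_{q,u}$ is minus the $t$-derivative of the mean of $h_q(z\mid X_{-j})/g_q$. The latter mean lies in $[0,1]$. Averaging over the window gives

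$$\mathbf E_xI_{q,u}\le\frac1{|J_r|}\le\frac2{\tau_r}.\tag{7}$$

**Step 3: in the ideal process, rivals are fresh samples.** Define

$$\Phi_{q,u}(x)=\mathbf E_x\exp\big(Y_{q,u}-16\tau_rI_{q,u}\big).$$

This function of $x$ is nonnegative and multilinear. It is determined by the labels and by the signs of the earlier rounds. We claim that

$$\mathbb E_{\rm ideal}\,\Phi_{q,u}(0)\le1.\tag{8}$$

Fix $t$, and consider the joint law of the ideal process and the draws. Let $\pi\le4\tau_r$ be the expected pot mass of a slot $j'\neq j$. The labels of that slot are independent samples from $v_{j'}$, and they are independent of the masses. Hence the slot draws $a$ with probability $t\,v_{j'}(a)$. It draws $a$ and has rival $o$ with probability $\pi\,v_{j'}(a)v_{j'}(o)$.

Since $t\ge1/2$, the rival equals $o$ with conditional probability at most $8\tau_rv_{j'}(o)$, given the node drawn. A slot that draws nothing has no rival.

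Now condition on $z$ and on the nodes drawn by all slots other than $j$. This fixes $I_{q,u}$ and all the sets $X_{-jj'}$. The rivals remain independent, because the slots are independent. Thus $Y_{q,u}$ is a sum of independent variables in $[0,1]$, with mean at most $8\tau_rI_{q,u}$. As $e^y\le1+2y$ on $[0,1]$, the conditional mean of $e^{Y_{q,u}}$ is at most $\exp(16\tau_rI_{q,u})$. This proves (8).

**Step 4: transfer to the real process.** Labels are generated in the same way in both processes. By Lemma 4.4(a), each earlier round multiplies the probability of any history of labels and signs by at most $e^{3lT}$, relative to the ideal process. The same lemma bounds the conditional mean of $\Phi_{q,u}(x^s)$ in the current round by $e^{3lT}\Phi_{q,u}(0)$. There are $KL$ rounds in all, so (8) gives

$$\mathbb E\,\Phi_{q,u}(x^s)\le e^{3lTKL}.$$

Jensen's inequality and (7) give $\mathbf E_xY_{q,u}\le32+\ln\Phi_{q,u}(x)$. There are at most $lN$ pairs $(q,u)$. Using (6) and Jensen's inequality once more,

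$$\mathbb E\,\kappa(x^s)\le64+2\ln\sum_{q,u}\mathbb E\,\Phi_{q,u}(x^s)\le64+2\ln(lN)+6lTKL=\Gamma.\qquad∎$$

### A.4 Proof of Theorem 4.6

The initial value is $\chi_q(\mathcal C_0^-,0)=(1-f_q(Z))/e$. We write

$$1-h_q(A)-\frac{1-f_q(Z)}e=G_q+E^{\rm rel}_q+E^{\rm con}_q+E^{\rm fin}_q,\tag{9}$$

where the following terms telescope:

$$\begin{aligned}
G_q&=\sum_{r=0}^K\Big(\bar\chi_q(\mathcal C_r^-)-\chi_q(\mathcal C_r^-,t_r)+\chi_q(\mathcal C_r^+,t_{r+1})-\bar\chi_q(\mathcal C_r^+)\Big),\\
E^{\rm rel}_q&=\sum_{r=1}^K\Big(\chi_q(\mathcal C_r^-,t_r)-\chi_q(\mathcal C_{r-1}^+,t_r)\Big),\\
E^{\rm con}_q&=\sum_{r=1}^K\Big(\bar\chi_q(\mathcal C_r^+)-\bar\chi_q(\mathcal C_r^-)\Big),\\
E^{\rm fin}_q&=1-h_q(A)-\chi_q(\mathcal C_K^+,1).
\end{aligned}$$

*Windows.* The $r$-th term of $G_q$ equals

$$\int_{J_r}\big[(1-\theta(t))\,\partial_t\chi_q(\mathcal C_r^-,t)+\theta(t)\,\partial_t\chi_q(\mathcal C_r^+,t)\big]dt.$$

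By (5) and the definition of $\nu$, it follows that $G_q\le(1-1/e)\big(1-\mathbb E_{R\sim\nu}W_{q,R}(v)\big)$.

*Releases.* Averaging over the new labels turns the new tokens into a fresh sample from $v_j$ taken with probability $\tau_r$. Each term of $E^{\rm rel}_q$ therefore has conditional mean zero. Changing one of the $kM$ new labels changes the term by at most $g_q/M$. By the Efron–Stein inequality, its variance is at most $kg_q^2/M=g_q^2/l$. Bounding a maximum by the square root of a sum of squares, we get $\mathbb E\max_q|E^{\rm rel}_q|/g_q\le K$.

*Contests.* Lemmas 4.4(b) and 4.5 give $\mathbb E\max_q|E^{\rm con}_q|/g_q\le KL\big(\tfrac12lT\Gamma+l+2\big)$.

*Output.* At $t=1$, a slot with a single token draws that token with probability $1-\tau_K$. By Lemma A.1(i), the expected number of slots in which $X(\mathcal C_K^+,1)$ and $A$ differ is at most $2k\tau_K\le1$. Hence $\mathbb E\max_q|E^{\rm fin}_q|/g_q\le1$.

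The last three bounds add up to $B$. By Markov's inequality, with probability at least $1/2$, the three error terms total at most $2Bg_q\le f_q(Z)/(2e)$ for every $q$. Substituting this and the bound on $G_q$ into (9) proves the theorem. ∎

### A.5 Proof of Theorem 4.1

**One guess.** Suppose that $Z$ is a sentinel set and that some lottery has $\mathbb Ef_q\ge1$ for all $q$. We show that Algorithm 1 returns a set with probability at least $1/2$. The discarded objectives already have value at least $1$, and the others have $g_q\le1$.

At an update, (3) gives $\langle\nabla W_{q,R},v^\circ-v\rangle>\gamma$. Moreover, $\|\nabla W_{q,R}\|^2\le kn$. Projection does not increase the distance to $v^\circ$, so $\|v-v^\circ\|^2$ drops by at least $\gamma^2/(kn)$. Its initial value is at most $2k$. Hence there are at most $1152k^4n$ updates.

Now suppose that the event of Theorem 4.6 occurs in some iteration, but $A$ fails the test for an objective $q$. Since $f_q(Z)\ge1/k$,

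$$\mathbb E_{R\sim\nu}W_{q,R}(v)<1-\frac{1/(2e)-1/8}{(1-1/e)\,k}<1-2\gamma.$$

As $W_{q,R}(v)\ge0$, Markov's inequality gives

$$\Pr[W_{q,R}(v)\ge1-\gamma]\le\frac{1-2\gamma}{1-\gamma}\le1-\gamma.$$

Each iteration therefore returns or updates with conditional probability at least $\gamma/2=1/(48k)$. Without the cap, the expected number of iterations would be at most $48k(1152k^4n+1)$. The cap is twice this number, which proves the claim.

**Sentinels and guesses.** For each $q$, run $\Lambda$ greedy steps for $\sigma_q$ on the menu nodes, stopping early if they are exhausted. Let $Z$ be the union of the results, so that $|Z|\le l\Lambda=O(l^3\lambda^6)$. The greedy gains are nonincreasing and sum to at most $\sigma_q(Z)$. This gives the second condition in (1) for every guess.

Let $m=\min_q\max_o\sigma_q(\{o\})/b_q$, where $o$ ranges over the menu nodes. Subadditivity gives $\rho^{\rm lot}\le km$, so we may assume that $m>0$. For each $q$, take a feasible set containing the best node for $\sigma_q$. The uniform lottery on these sets shows that $\rho^{\rm lot}\ge m/l$.

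Try all guesses $c=(m/l)(1+\frac1{16k})^i$ with $i\ge0$ and $c\le km$. Each satisfies the first condition in (1), because $\rho(Z)\ge m$. Run Algorithm 1 independently $\lceil\log_2(1/\delta)\rceil$ times for each guess, and keep the output with the largest $\rho(A\cup Z)$.

Some guess satisfies $c\le\rho^{\rm lot}\le(1+\frac1{16k})c$. With probability at least $1-\delta$, this guess yields

$$\rho(A\cup Z)\ge\frac{1-1/e+1/(8k)}{1+1/(16k)}\,\rho^{\rm lot}\ge\Big(1-\frac1e+\frac1{16k}\Big)\rho^{\rm lot}.\qquad∎$$

### A.6 Proofs of the Corollaries

*Corollary 4.2.* Assume that $\rho^\circ>0$, and let $O$ be an optimal feasible set. Let $Z\subseteq O$ result from running the greedy steps above inside $O$. Then $\rho(Z)\le\rho^\circ\le k\rho(Z)$.

Enumerate all candidates for $Z$, together with distinct slots for their nodes. There are at most $(nk+1)^{l\Lambda}$ possibilities. For each one, replace the menus of those slots by the corresponding single nodes. From the other menus, delete every node that violates the second condition in (1), which does not depend on $c$. Skip the candidate if a menu becomes empty or if $\rho(Z)=0$.

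For the correct candidate, $O$ remains feasible and every feasible set contains $Z$. Apply the argument of Section A.5, with guesses from $\rho(Z)$ to $k\rho(Z)$ and with the lottery concentrated on $O$. Return the best set found. ∎

*Corollary 4.3.* Put $\alpha_0=1$ in the linear case, and let $\epsilon=(32kln)^{-1/\alpha_0}$. By Hoeffding's inequality and a union bound over all $2^n$ sets, polynomially many sampled live-edge graphs estimate every $x_C(S)$ within $\epsilon$, with probability at least $1-\delta/2$. The resulting objectives are monotone and submodular, and we can evaluate them.

In the linear case, their error is at most $n\epsilon\max_C\alpha_{q,C}$, and $b_q\ge\max_C\alpha_{q,C}$. In the welfare-based case, their error is at most $n\epsilon^{\alpha_0}$, and $b_q\ge1$. So every normalized value changes by at most $1/(32kl)$.

Mixing the $l$ individual optima uniformly shows that $\rho^{\rm lot}\ge1/l$. Apply Theorem 4.1 to the estimated objectives with failure probability $\delta/2$. This gives

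$$\rho(A\cup Z)\ge\Big(1-\frac1e+\frac1{16k}\Big)\rho^{\rm lot}-\frac1{16kl}\ge\Big(1-\frac1e\Big)\rho^{\rm lot}.\qquad∎$$

### A.7 Proof of Theorem 3.1

(i) We use the following extension of Feige's theorem [10, Proposition 3.2]. For every $\varepsilon'\in(0,1/e)$, it is NP-hard to distinguish two kinds of set systems:

- some $k$ sets cover the universe;
- for every $\beta\le2$, any $\beta k$ sets cover at most a $1-e^{-\beta}+\varepsilon'$ fraction of it.

Take $\varepsilon'=\varepsilon/2$. Since $1-e^{-1-\varepsilon}+\varepsilon/2<1-1/e+\varepsilon$, the assumed algorithm would distinguish the two kinds.

(ii) This is the covering reduction of [17], applied to vertex cover in cubic graphs. That problem is NP-hard to approximate within some factor $1+\varepsilon_0$ [2]. Give each edge an objective that equals $1$ if one of its endpoints is selected and $0$ otherwise. Then $\rho(S)>0$ exactly when $S$ is a vertex cover.

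Try all values of $k$. When $k$ is the size of a minimum cover, we have $l\le3k$, so the algorithm returns a cover of size at most $(1+3c_0)k$. Taking $c_0=\varepsilon_0/3$ gives a contradiction. ∎
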